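\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{When Does One Random Fuzzy Graph Simulate Another?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crisp simulation between fuzzy graphs answers each edge of the first graph
with an edge of at least the same degree in the second. The largest one can be
computed efficiently, but it may be empty. We ask how large the second graph
must be for a nonempty one to exist by chance. Fix $k\ge1$ edge labels and
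$p\ge0$ vertex labels, and draw all degrees of two fuzzy graphs with $n$ and
$N$ vertices independently from one continuous distribution. We prove that the
threshold for $N$ has order $n(\ln n)^{p+1}$. More precisely, let
$N\sim c\,n(\ln n)^{p+1}$. We give explicit constants
$\alpha\le\beta\le\ee\alpha$ such that, with probability tending to~1, the
largest crisp simulation is empty if $c<\alpha$ and contains almost all pairs
with compatible vertex labels if $c>\beta$. In the setting with counting
successors, the threshold is sharp and lies at $c=\beta$. For fuzzy automata
drawn in the same way, the threshold has order $n(\ln n)^2$.
\end{abstract}

\section{Introduction}

Simulations compare the behavior of states in automata, transition systems and
Kripke models. In fuzzy versions of these structures, edges and vertex labels
carry degrees from $[0,1]$. A crisp simulation is then an ordinary binary
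relation under which every degree in the first structure is matched by a degree
at least as high in the second. Between finite structures, the largest crisp
simulation is characterized by the positive existential formulas of a fuzzy
modal logic with the Baaz projection~\cite{NN21}.

Nguyen~\cite{Nguyen20} showed how to compute the largest crisp simulation and
the largest crisp directed simulation between two fuzzy graphs in time
$O((m+n)n)$, where $m$ and $n$ count their nonzero edges and vertices. His
algorithms start from all pairs with compatible vertex labels and delete pairs
until the relation is stable. Nothing need survive this process.

We study how much survives when the degrees are random. In the first graph $G$,
exceptionally strong edges combine into paths and trees, and the second graph
$G'$ must match all of them. How many vertices does $G'$ need? We know of no
earlier result on this question. The nearest works are the following.

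\begin{itemize}
\item The worst-case cost of computing simulations of crisp structures is
studied in~\cite{BP95,HHK95,CR17}. The setting with counting successors, where
distinct successors need distinct answers, is treated in~\cite{Nguyen18} for
simulations of crisp graphs and in~\cite{NT20} for crisp bisimulations of fuzzy
graphs.

\item Random instances are used in experiments with automata~\cite{TV05},
with simulation-based reduction~\cite{CM19} and with fuzzy Kripke
models~\cite{Nguyen26}. Random models of crisp transition systems are analyzed
in~\cite{GHR14,LZ26}. Spectra of a different model of random fuzzy graphs are
examined in~\cite{MB26}.

\item Chatterjee and Diaconis~\cite{CD23} and Surya, Warnke and
Zhu~\cite{SWZ23} determined when one dense random graph is an induced subgraph
of another, independent one. The host must then be exponentially larger. Our
question is the analogue for simulations, and the answer turns out to be a
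polylogarithmic factor.
\end{itemize}

Let there be $k\ge1$ edge labels and $p\ge0$ vertex labels, with $k$ and $p$
fixed. Let all degrees be independent with a common continuous distribution,
and let $G$ and $G'$ have $n$ and $N\sim c\,n(\ln n)^{p+1}$ vertices. Put
\[
\alpha_{k,p}=\inf_{a>0}\sum_{j=0}^{k}\binom kj\frac{a^{j-1}}{(p+j)!},
\qquad
\beta_{k,p}=\inf_{a>0}\sum_{j=0}^{\infty}\frac{k^j}{j!}\frac{a^{j-1}}{(p+j)!}.
\]
We prove that the following hold with probability tending to~1.
\begin{itemize}
\item If $c<\alpha_{k,p}$, the largest simulation is empty
(Theorem~\ref{thm:lower}).
\item If $c>\beta_{k,p}$, it contains all but $o(nN)$ of the pairs with
compatible labels (Theorem~\ref{thm:upper}).
\item With counting successors, the first assertion holds for all
$c<\beta_{k,p}$ and the second for all $c>\beta_{k,p}$. Thus the threshold is
sharp in that setting.
\end{itemize}
For ordinary simulations we do not determine what happens between the two
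constants. They differ by a factor of at most $\ee$, and their ratio tends to~1
as $k\to\infty$. Outside this interval, the refinement in~\cite{Nguyen20}
deletes either every pair or almost none. Each vertex label costs a factor of
order $\ln n$, whereas edge labels affect only the constant.

Section~\ref{sec:prel} gives the definitions. Section~\ref{sec:lower} refutes
simulations below the threshold, and Section~\ref{sec:upper} constructs them
above it. Section~\ref{sec:aut} treats fuzzy automata, and
Section~\ref{sec:conc} concludes. The basic tools (moment methods, two-round
exposure and Chernoff bounds) are standard in random graph theory~\cite{JLR}.

\section{Preliminaries}\label{sec:prel}

Let $\Sigma_e$ and $\Sigma_v$ be sets of $k\ge1$ edge labels and $p\ge0$ vertex
labels. Following~\cite{Nguyen20}, a \emph{fuzzy graph} $G=\tuple{V,E,L}$
consists of a set $V$, finite here, and functions
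$E:V\times\Sigma_e\times V\to[0,1]$ and $L:V\to[0,1]^{\Sigma_v}$. An
\emph{edge} is a triple $\tuple{x,r,y}$, with \emph{tail} $x$ and
\emph{head}~$y$.

A relation $Z\subseteq V\times V'$ is a \emph{(crisp) simulation} between $G$
and $G'=\tuple{V',E',L'}$ if every $\tuple{x,x'}\in Z$ satisfies:
\begin{itemize}
\item[(S1)] $L(x)\le L'(x')$ coordinatewise;
\item[(S2)] every edge $\tuple{x,r,y}$ of positive degree has an
\emph{answer}, that is, a vertex $y'$ with $\tuple{y,y'}\in Z$ and
$E(x,r,y)\le E'(x',r,y')$.
\end{itemize}
It is a \emph{counting simulation} if, for each $\tuple{x,x'}\in Z$ and each
$r$, the answers can be chosen distinct for distinct~$y$. Both kinds of
relations are closed under unions, so a largest one of each kind exists. We
write $Z(x)=\{x'\mid\tuple{x,x'}\in Z\}$.

From now on, $|V|=n$, $|V'|=N$, and all degrees of $G$ and $G'$ are independent
and uniform on $[0,1]$. Throughout,
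\[
\ell=\ln n,\qquad N=(c+o(1))\,n\ell^{p+1},
\]
where $c>0$ is fixed and $n$ is large. ``With high probability'' (whp) means
with probability tending to~1. We use the \emph{lengths}
$\xi(x,r,y)=1-E(x,r,y)$ and $\eta(x,i)=1-L(x)(i)$.

\begin{remark}\label{rem:basic}\
\begin{enumerate}
\item Only the order of the degrees matters, so any continuous distribution
gives the same results.
\item Almost surely, all edges have positive degree. A nonempty simulation then
has $Z(x)\neq\emptyset$ for every $x\in V$.
\item Adding vertices to $G'$ preserves simulations and counting simulations.
Our conclusions about emptiness therefore extend to smaller $N$, and those
about nonemptiness to larger~$N$.
\item A directed simulation~\cite{Nguyen20} must also answer each edge leaving
$x'$ by an edge of at least the same degree leaving $x$. This forces
$\max_yE(x,r,y)=\max_{y'}E'(x',r,y')$. Hence the largest directed simulation is
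almost surely empty, whatever the sizes.
\end{enumerate}
\end{remark}

Define
\[
\Psi(a)=\sum_{j=0}^k\binom kj\frac{a^j}{(p+j)!},\qquad
\Phi(a)=\sum_{j\ge0}\frac{k^j}{j!}\frac{a^j}{(p+j)!},
\]
so that $\alpha=\alpha_{k,p}=\inf_{a>0}\Psi(a)/a$ and
$\beta=\beta_{k,p}=\inf_{a>0}\Phi(a)/a$.

\begin{proposition}
We have $k/(p+1)!\le\alpha\le\beta\le\ee k/(p+1)!$. For fixed $p$, the ratio
$\alpha/\beta$ tends to~1 as $k\to\infty$.
\end{proposition}

\begin{proof}
The first inequality comes from the term $j=1$, and the second from
$\Psi\le\Phi$. For the third, use $\Phi(a)\le\ee^{ka/(p+1)}/p!$ with
$a=(p+1)/k$. As $k$ grows, $\Psi(b/k)/b$ increases to $\Phi(b/k)/b$, which does
not depend on $k$, uniformly for $b$ in compact subsets of $(0,\infty)$. For
$k\ge2$, these functions are at least $1/(p!\,b)+b/(4(p+2)!)$. Hence their
infima converge.
\end{proof}

\begin{example}
We have $\alpha_{1,0}=1$ and $\beta_{1,0}\approx2.10$. With two edge labels and
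one vertex label, $\alpha_{2,1}=1+2/\sqrt6\approx1.82$ and
$\beta_{2,1}\approx2.31$.

Here is an informal explanation of the constants, which the proofs do not use.
Suppose that a fraction $1/w(y)$ of $V'$ can simulate $y$. At a given $x'$, an
edge of length $\xi$ into $y$ has about $s=N\xi/w(y)$ possible answers. If
$s<1$, this edge multiplies the weight $w$ of its tail by about $1/s$.
Averaging $1/s$ or $1/\eta$ down to the scale $1/n$ gives a factor $\ell$. If
the weights sum to $aN/\ell$, one round of refinement replaces $a$ by about
$\Phi(a)/c$ in the counting setting. This iteration stays bounded when
$c>\beta$ and diverges when $c<\beta$.
\end{example}

We use the following Chernoff bounds (see \cite{Hoeffding} and
\cite[Chapter~2]{JLR}). Let $X$ be hypergeometric or a sum of independent
variables with values in $[0,1]$, and let $\mu=\EE X$. For $u>0$,
\begin{equation}\label{eq:chernoff}
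\PP(X\le\mu-u)\le\ee^{-u^2/(2\mu)},\quad
\PP(X\ge\mu+u)\le\ee^{-u^2/(2\mu+2u/3)},\quad
\PP(X\ge u)\le(\ee\mu/u)^u.
\end{equation}

\section{Refuting Simulations}\label{sec:lower}

In this section, we find a small tree in $G$ that $G'$ is unlikely to match.

A \emph{pattern} is a finite rooted tree $T$, directed away from the root. Each
edge $e$ has a label $r_e\in\Sigma_e$ and a number $\xi_e\in(0,1]$. Each vertex
$v$ has numbers $\eta_{v,i}\in(0,1]$ for $i\in\Sigma_v$. A pattern is
\emph{simple} if the edges leaving any one vertex have distinct labels.

An \emph{image} of $T$ in a fuzzy graph is a map $\phi$ on the vertices of $T$
such that:
\begin{itemize}
\item $\eta(\phi(v),i)\le\eta_{v,i}$ for all $v$ and $i$;
\item $\xi(\phi(u),r_e,\phi(v))\le\xi_e$ for every edge $e=(u,v)$;
\item distinct edges leaving the same vertex are sent to distinct labeled
edges.
\end{itemize}
The last condition is automatic for simple patterns. Define weights, from the
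leaves upward, by
\[
w(u)=\prod_i\eta_{u,i}^{-1}\prod_{e=(u,v)}s_e^{-1},
\qquad\text{where } s_e=N\xi_e/w(v).
\]
The weight of the root is
$w(T)=\prod_{v,i}\eta_{v,i}^{-1}\prod_e(N\xi_e)^{-1}$.

\begin{lemma}\label{lem:noimage}
Let $T$ be a pattern with $t$ vertices and let $\delta>0$. Suppose that
$s_e\le1$ for all edges and $w(v)\le n^{1-\delta}$ for all vertices other than
the root. Then $T$ has an image in $G'$ with probability at most
$(1+t^tn^{-\delta})N/w(T)$.
\end{lemma}

\begin{proof}
The expected number of injective images is at most $N/w(T)$. A noninjective
image induces one of at most $t^t$ partitions of the vertices of $T$. Fix such
a partition, and list the vertices in breadth-first order. Call a vertex
\emph{repeated} if an earlier vertex has the same image. Call an edge repeated
if an edge with an earlier head has the same image.

Suppose that $(u,v)$ is repeated because of $(u_1,v_1)$. Then $u_1\ne u$ by the
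definition of an image, so $u_1$ precedes $u$. Thus both $u$ and $v$ are
repeated. The repeated vertices and edges therefore form a nonempty forest that
avoids the root.

Drop the constraints belonging to this forest. The remaining constraints
concern distinct independent variables. The expected number of images with the
given partition is thus at most $N/w(T)$ times the product, over the components
$H$ of the forest, of
\[
N^{-1}\prod_{u\in H}\prod_i\eta_{u,i}^{-1}\prod_{e\in H}(N\xi_e)^{-1}
=N^{-1}w(v)\prod_{e\notin H,\ \mathrm{tail}(e)\in H}s_e .
\]
Here $v$ is the top vertex of $H$. Each such factor is at most $n^{-\delta}$,
since $N\ge n$.
\end{proof}

\begin{lemma}\label{lem:pattern}
Let $c<\beta$ (respectively, $c<\alpha$). For some fixed $\delta>0$, whp $G$
has an image of a pattern (respectively, a simple pattern) $T$ that satisfies
the assumptions of Lemma~\ref{lem:noimage}, has $w(T)=N\ell$, and has at most
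$(\ln\ell)^{O(1)}$ vertices.
\end{lemma}

\begin{proof}
Let $\kappa_j=k^j/j!$ (respectively, $\binom kj$), and let
$P(a)=\sum_{j\le J}\kappa_ja^j/(p+j)!$. Choose $J$ so that
$\inf_{a>0}P(a)/a>c$. In the simple case, take $J=k$. In the other case, a
large $J\ge2$ works: $P$ converges to $\Phi$ locally uniformly, and the terms
$j=0,2$ confine the infima to a fixed compact interval.

Choose $\eps>0$ so that $f(a)=(1-5\eps)P(a)/c$ is at least $(1+\eps)a$ for all
$a>0$. Choose $0<\delta<1/(J+1)$ with $(1-(J+1)\delta)^{p+J}>1-\eps$. Put
$a_0=0$ and $a_{h+1}=f(a_h)$, and let $d$ be least with $a_d\ge\ell^{p+5}$.
Then $a_d=\ell^{O(1)}$. If $J=1$, then $d=O(\ln\ell)$. If $J\ge2$, the growth
is eventually doubly exponential and $d=O(\ln\ln\ell)$. In both cases, a tree
of height at most $d$ and out-degree at most $J$ has at most $(\ln\ell)^{O(1)}$
vertices.

For $x\in U\subseteq V$, consider the (simple) patterns of height less than $h$
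and out-degree at most $J$ in which all $s_e\le1$ and all weights are at most
$n^{1-\delta}$. Let $w_h(x,U)$ be the largest weight of such a pattern that has
an image inside $U$ with the root at $x$. The maximum exists by compactness for
$h\ge1$, and we put $w_0=0$.

Let $m=\lceil n^{1-\delta/2}\rceil$. Fix sets
$U_0\subset\dots\subset U_d\subset V$ with $|U_{h+1}\setminus U_h|=m$ and
$|V\setminus U_d|=\lceil n/\ell\rceil$. Each has $(1-o(1))n$ elements. We show
that whp
\begin{equation}\label{eq:growth}
\sum_{y\in U_h}w_h(y,U_h)\ge a_hN/\ell\qquad\text{for all }h\le d.
\end{equation}

The case $h=0$ is trivial. Condition on the subgraph induced by $U_h$, assume
\eqref{eq:growth} for $h<d$, and write $w(y)=w_h(y,U_h)$. Choose
$U\subseteq U_h$ with $\sum_{y\in U}w(y)=(1+o(1))a_hN/\ell$, taking
$U=\emptyset$ if $h=0$. For $x\in U_{h+1}\setminus U_h$ and $y\in U$, the
variable $s=N\xi(x,r,y)/w(y)$ has density $w(y)/N$ on $[0,1]$. Call the edge
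$\tuple{x,r,y}$ \emph{short} if $s\le n^{-\delta}$.

Let $Y_x$ be the product of $\prod_i\eta(x,i)^{-1}$ and the numbers $1/s$ over
the short edges leaving $x$. Replace it by $0$ if it exceeds $n^{1-\delta}$, if
there are more than $J$ such edges, or, in the simple case, if two of them have
the same label. Attaching the best patterns of the heads to a new root shows
that $Y_x\le w_{h+1}(x,U_{h+1})$.

To estimate $\EE Y_x$, fix $j\le J$. The products of the densities, summed over
the permitted sets of $j$ edges, give $(1+o(1))\kappa_j(a_h/\ell)^j$. With
probability $1-o(1)$, no other edge leaving $x$ is short. In logarithmic
coordinates, the integral of $\prod\eta^{-1}\prod s^{-1}$ over the permitted
region is the volume $((1-(j+1)\delta)\ell)^{p+j}/(p+j)!$ of a simplex. Hence
\[
\EE Y_x\ge(1-2\eps)M,\qquad\text{where }M=\ell^pP(a_h)\ge1/p!.
\]
The $m$ variables $Y_x$ are conditionally independent and lie in
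$[0,n^{1-\delta}]$. By Chebyshev's inequality, their average is at least
$(1-3\eps)M$, except with probability $O(n^{-\delta/2})$.

Now remove the conditioning. The numbers $w_{h+1}(x,U_{h+1})$, for
$x\in U_{h+1}$, are exchangeable. Given their multiset, those outside $U_h$ are
a uniform sample without replacement. If the overall average is below
$(1-4\eps)M$, the sample average has variance at most $Mn^{1-\delta}/m$, so it
reaches $(1-3\eps)M$ with probability $O(n^{-\delta/2})$. Since
$(1-4\eps)M|U_{h+1}|\ge a_{h+1}N/\ell$, the inductive step fails with
probability $O(n^{-\delta/2})$. This proves~\eqref{eq:growth}.

Finally, condition on the subgraph induced by $U_d$. Count the edges
$\tuple{x,r,y}$ with $x\notin U_d$, $y\in U_d$ and
$\xi(x,r,y)\le w_d(y,U_d)/(N^2\ell)$. This is a sum of independent indicators
with mean at least $na_d/(N\ell^3)=\Omega(\ell)$, so whp there is such an edge.
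Attach the best pattern of $y$ to a new root, whose numbers $\eta$ all equal~1,
by an edge with $s=1/(N\ell)$. This gives the required pattern.
\end{proof}

\begin{theorem}\label{thm:lower}
If $c<\alpha_{k,p}$, then whp the largest simulation between $G$ and $G'$ is
empty. If $c<\beta_{k,p}$, then whp the largest counting simulation is empty.
\end{theorem}

\begin{proof}
Take the pattern of Lemma~\ref{lem:pattern}, which depends only on $G$. By
Lemma~\ref{lem:noimage}, it has an image in $G'$ with probability $O(1/\ell)$.
A nonempty simulation relates the image of the root to some vertex of $G'$, by
Remark~\ref{rem:basic}. Following answers down the tree then turns the image in
$G$ into an image in $G'$. The distinctness condition holds because the pattern
is simple or because the simulation is counting.
\end{proof}

\section{Constructing Simulations}\label{sec:upper}

In this section, we assume that $c>\beta$ and construct a counting simulation.

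\subsection{The Skeleton of the Construction}

The construction has three steps.
\begin{enumerate}
\item We give weights to the vertices of $G$ and mark as \emph{tight} the edges
that have few possible answers. We show that the tight edges form an acyclic
graph in which each vertex reaches only $O(\ell)$ others.
\item We split the randomness of the edges of $G'$ into a main part and a spare
part. The main part answers the tight edges, and it still does so after a small
set of vertices is deleted.
\item The spare part answers the other edges. A few pairs fail at this step.
The robustness obtained in step~2 ensures that discarding them, together with
the pairs that depend on them, causes no further failures.
\end{enumerate}

Fix $a>0$, $\eps\in(0,1/10)$ and $\theta\in(1,2]$ such that $b=(1-8\eps)c$
satisfies $\theta^4\Phi(a)<ba$. Next choose a sufficiently small $\delta>0$,
and then $\gamma>0$ sufficiently small in terms of all the previous constants.
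The constant in $O(\delta)$ will not depend on $\delta$ or $\gamma$. Put
\[
\nu=bn\ell^{p+1}\le(1-7\eps)N,\qquad K=\delta\ell,\qquad
B=\gamma\nu/\ell,\qquad c_0=2/\ln\theta.
\]

For $s_1,\dots,s_j>0$, define
\[
\omega(s_1,\dots,s_j)=\sum_\pi\ \prod_{i\in\operatorname{dom}\pi}
\frac1{\max(s_i,s_{\pi(i)})},
\]
where $\pi$ ranges over the partial injections of $\{1,\dots,j\}$ into itself,
including the empty one. The function $\omega$ is symmetric and satisfies
$1\le\omega\le\prod_i(1+j/s_i)$. It does not decrease when an argument is
lowered or a new argument is added.

Let $F$ be a set of edges of $G$ with no directed cycle or loop. Define
recursively
\[
w_F(x)=\frac{\omega\bigl(s_F(e):e\in F\text{ leaves }x\bigr)}{\prod_i\eta(x,i)},
\qquad
s_F(x,r,y)=\frac{\nu\,\xi(x,r,y)}{w_F(y)}.
\]
The second formula applies to all edges. Enlarging $F$ can only raise $w_F$ and
lower~$s_F$.

\subsection{The Tight Edges}

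Let $I_j$ be the integral of $\min(w,\nu)$ over $\eta\in[0,1]^p$ and
$s\in[0,K]^j$, where $w=\omega(s)/\prod_i\eta_i$. Let $I_j^*$ be the same
integral restricted to $w\ge n\ee^{-\sqrt\ell}$.

\begin{lemma}\label{lem:int}
We have
\[
\sum_{j\ge0}\frac{(ka/\ell)^j}{j!}I_j\le\theta\,\Phi(a)\,\ell^p,
\qquad
\sum_{j\ge0}\frac{(ka/\ell)^j}{j!}I_j^*=o(\ell^p).
\]
\end{lemma}

\begin{proof}
Put $A=\max(1,6\ee ka)$ and $\tau=A/\ell$, and let $\delta\le1/A$. Then
$\min(w,\nu)\le\nu^\tau w^{1-\tau}\le\ee^{2A}w^{1-\tau}$. Moreover,
$\int_0^1\eta^{\tau-1}d\eta\le\ell$ and, for $j\ge1$,
\[
\int_0^K(1+j/s)^{1-\tau}ds\le K+jK^\tau/\tau\le3j\ell/A.
\]
As $j^j\le\ee^jj!$, the $j$-th term of either sum is at most
$\ee^{2A}2^{-j}\ell^p$. It therefore suffices to prove, for each fixed $j$,
that $\limsup I_j/\ell^{p+j}\le1/(p+j)!+O_j(\delta)$ and
$I_j^*=o(\ell^{p+j})$.

First consider the region where all $s_i\le1$. Substitute $\eta_i=n^{-u_i}$ and
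$s_i=n^{-v_i}$, and let $z$ be the sum of all $u_i$ and $v_i$. The Jacobian is
$\ell^{p+j}n^{-z}$, and $w\le(j+1)^jn^z$. If the $v_i$ are positive and
distinct, the identity on $\{1,\dots,j\}$ gives the unique dominant term of
$\omega$, so $wn^{-z}\to1$. Thus $\min(w,\nu)n^{-z}$ tends almost everywhere to
the indicator of $z<1$. It is bounded by $(j+1)^j\ee^{2-z}$. By dominated
convergence, this region contributes $(1+o(1))\ell^{p+j}/(p+j)!$ to $I_j$.
Under the restriction $w\ge n\ee^{-\sqrt\ell}$, the limit is $0$ almost
everywhere, so the region contributes $o(\ell^{p+j})$ to~$I_j^*$.

Now suppose that exactly $h\ge1$ specified variables $s_i$ exceed~1, and
substitute only the other variables. The bound $w\le(j+1)^jn^z$ still holds.
The same argument bounds the contribution to $I_j$ by
$O_j(K^h\ell^{p+j-h})=O_j(\delta\ell^{p+j})$, and the contribution to $I_j^*$
by $o(\ell^{p+j})$.
\end{proof}

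A \emph{configuration} $C$ consists of a root $x\in V$ and a possibly empty
acyclic set of edges of $G$, all reachable from $x$ within that set. We use the
following notation:
\begin{itemize}
\item $|C|$ is the number of vertices, and $|C|-1+\chi(C)$ is the number of
edges;
\item $t(C)$ is the number of directed paths starting at $x$, including the
trivial one;
\item $C_v$ is the configuration consisting of everything reachable from $v$
in~$C$;
\item $w(C)=w_C(x)$ and $g(C)=\theta^{t(C)}\min(w(C),\nu)$.
\end{itemize}
A configuration is \emph{tight} if $s_C(e)\le K$ for all its edges. It is
\emph{admissible} if, in addition,
$\sum_{v\ne x}\theta^{t(C_v)}w(C_v)\le B$.

\begin{lemma}\label{lem:moment}
We have
\[
\EE\sum_{C\ \mathrm{admissible}}\theta^{|C|}2^{\chi(C)}g(C)\le a\nu/\ell.
\]
The part of this expectation with $w(C)\ge n\ee^{-\sqrt\ell}$ is $o(\nu/\ell)$.
\end{lemma}

\begin{proof}
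Order the $j_v$ edges leaving each vertex $v$ of $C$, in one of $\prod_vj_v!$
ways, and explore $C$ by depth-first search. Record three things.
\begin{itemize}
\item A \emph{skeleton}: an ordered rooted tree in which $v$ has $j_v$ slots.
Each slot carries an edge label and holds either a child or a \emph{pointer},
which stands for a non-tree edge.
\item The \emph{target} of each pointer. Since $C$ is acyclic, this is a vertex
whose exploration has already finished.
\item An injection of the vertices of the skeleton into $V$. There are at most
$n^{|C|}$ of these.
\end{itemize}
The record determines $C$ and the orderings, and it has $\chi(C)$ pointers.
Classifying paths by their first non-tree edge gives $t(C)=|C|+\sum t(C_z)$,
where the sum is over the pointers and $z$ is the target.

For a fixed record, the expectation is an integral over independent uniform
lengths. Change variables from $\xi(e)$ to $s(e)=s_C(e)\in[0,K]$. The change is
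triangular in a topological order, and an edge with head $y$ contributes the
Jacobian factor $w_C(y)/\nu$. By admissibility, $w_C(v)\le\nu$ for every $v$
other than the root. The integrand is therefore the indicator of admissibility
times
\[
\nu\prod_v\frac{\theta^2\min(w_C(v),\nu)}{\nu}
\prod_{\text{pointers}}\frac{2\theta^{t(C_z)}w_C(z)}{\nu}.
\]

In the new variables, $w_C(v)$ depends only on the variables of $v$ and its
slots. In particular, it does not depend on the targets. If $z$ is finished
when a pointer is met, then $t(C_z)$ depends only on the targets of earlier
pointers. We may thus sum over the targets from the last pointer to the first.
By admissibility, each summation gives a factor of at most
$2B/\nu=2\gamma/\ell$. The remaining integral factorizes, and the expectation
is at most
\[
\nu\sum_{\text{skeletons}}\Bigl(\frac{2\gamma}{\ell}\Bigr)^{\chi}
\prod_v\frac{\theta^2nI_{j_v}}{\nu\,j_v!}.
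\]

Let $\mu_h$ be this sum, without the leading factor $\nu$, over skeletons of
height less than $h$. Then $\mu_0=0$ and
\[
\mu_{h+1}=\frac{\theta^2n}{\nu}\sum_{j\ge0}
\frac{k^j(\mu_h+2\gamma/\ell)^j}{j!}\,I_j.
\]
Take $2\gamma\le a-a/\theta$. If $\mu_h\le a/(\theta\ell)$, then
Lemma~\ref{lem:int} gives
$\mu_{h+1}\le\theta^3\Phi(a)/(b\ell)\le a/(\theta\ell)$. This proves the first
assertion. For the second, replace $I_j$ by $I_j^*$ at the root.
\end{proof}

\begin{lemma}\label{lem:tight}
There is an event $\mathcal E$, determined by $G$ and of probability
$1-O(\delta)-o(1)$, on which $G$ has an acyclic edge set $F$ with the following
properties. Here $w=w_F$, $s=s_F$, $F_x$ is the configuration reachable from
$x$ in $F$, and $D(x)$ is its vertex set.
\begin{enumerate}
\item An edge $e$ belongs to $F$ iff $s(e)\le K$.
\item For every $x$, we have $|D(x)|\le t(F_x)\le c_0\ell$ and
$\sum_{z\in D(x)}w(z)\le B$.
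\item We have $\sum_{y\in V}w(y)\le\nu/\sqrt\ell$.
\item For every $x$ and every $\sigma\ge K$, at most $\eps\sigma/8$ edges
leaving $x$ have $s(e)\le\sigma$.
\end{enumerate}
Moreover, for each $x$, the probability that $\mathcal E$ holds and some edge
of $F$ leaves $x$ is $O(\delta)$.
\end{lemma}

\begin{proof}
Consider the following events, in which $C$ ranges over the admissible
configurations.
\begin{itemize}
\item[(a)] $\sum_Cg(C)\le\nu/\sqrt\ell$.
\item[(b)] The terms $g(C)$ that exceed $\nu/\ell^3$ have sum at most $B/2$.
\item[(c)] No edge from a vertex of any $C$ to the root of that $C$ has length
at most $Kg(C)/\nu$.
\end{itemize}
Event (a) holds whp by Lemma~\ref{lem:moment} and Markov's inequality.

For (b), fix a spanning tree of $C$ directed away from the root. A path from
the root is determined by its end and its set of non-tree edges, so
$t(C)\le|C|2^{\chi(C)}$. Hence $\EE\sum_Ct(C)g(C)=O(\nu/\ell)$, and the
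configurations with $t(C)>\sqrt\ell$ contribute $o(\nu/\ell)$ to
$\EE\sum_Cg(C)$. Any other configuration with $g(C)>\nu/\ell^3$ has
$w(C)\ge n\ee^{-\sqrt\ell}$, so these also contribute $o(\nu/\ell)$. Thus (b)
holds whp.

An edge considered in (c) is not in $C$, so its length is independent of the
variables of $C$. Hence (c) fails with probability at most
$kK\nu^{-1}\,\EE\sum_C|C|g(C)=O(\delta)$.

Assume (a)--(c). By (a), every admissible $C$ has $g(C)=\theta^{t(C)}w(C)$ and
$|C|\le t(C)\le c_0\ell$. We claim that every tight configuration is
admissible, and use induction on the number of edges. The claim is trivial when
there are none. Otherwise, let $C$ be tight and let $\tuple{x,r,y}$ be an edge
leaving its root. All $C_v$ with $v\neq x$ are admissible by induction. So is
the configuration obtained by deleting this edge and everything that becomes
unreachable. The latter and $C_y$ cover the vertices of $C$, so
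$|C|\le2c_0\ell$. By (b),
\begin{equation}\label{eq:B}
\sum_{v\ne x}g(C_v)\le B/2+2c_0\ell\cdot\nu/\ell^3\le B,
\end{equation}
which proves the claim.

Start with $F=\emptyset$. While some edge outside $F$ has $s_F\le K$, add the
first such edge in a fixed order, aborting if it closes a cycle. Edges already
in $F$ keep $s_F\le K$, so every $F_y$ is tight and hence admissible. By (c),
the procedure does not abort. Its result satisfies assertion~1. Assertion~2
follows from the estimate in~\eqref{eq:B}, now including the root, and
assertion~3 follows from~(a).

For assertion~4, fix $x$ and first consider the edges in $F$. Let $\bar w(y)$
be the sum of $g(C)$ over the admissible configurations that have root $y$ and
avoid $x$. These numbers are independent of the edges leaving $x$. Under
(a)--(c), they sum to at most $\nu/\sqrt\ell$, and every $\tuple{x,r,y}\in F$
has length at most $K\bar w(y)/\nu$. Given $\bar w$, the number of edges
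satisfying this length bound is a sum of independent indicators with mean at
most $kK\sum_y\bar w(y)/\nu$. By Lemma~\ref{lem:moment}, its unconditional mean
is at most $ka\delta$, which proves the last sentence of the lemma. Given any
$\bar w$ with sum at most $\nu/\sqrt\ell$, its mean is at most $kK/\sqrt\ell$.

Next consider the other edges. Condition on the vertex labels, on the procedure
ending with $F$ without aborting, and on the lengths in $F$. Since weights only
grow during the procedure, all that this says about an edge outside $F$ with
head $y$ is that its length exceeds $Kw(y)/\nu$. These lengths remain
independent, and each edge has $s\le\sigma$ with probability at most
$\sigma w(y)/\nu$. When assertion~3 holds, the number of such edges leaving $x$
has mean at most $k\sigma/\sqrt\ell$.

By~\eqref{eq:chernoff}, for an integer $\sigma\ge K$, each of the two counts
exceeds $\eps\sigma/32$ with probability at most
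$(32\ee k/(\eps\sqrt\ell))^{\eps\sigma/32}$. The sum of these bounds over $x$
and $\sigma$ is $o(1)$. Rounding $\sigma$ up gives assertion~4. Let
$\mathcal E$ be the event that (a)--(c) and assertion~4 hold.
\end{proof}

\subsection{Answering the Tight Edges}

Fix a graph $G$ for which $\mathcal E$ holds. The estimates below are uniform
over such graphs. Write $-\ln E'=\min(\xi'_1,\xi'_2)$, where the \emph{main}
lengths $\xi'_1$ and the \emph{spare} lengths $\xi'_2$ are independent
exponential variables with rates $1-\eps$ and $\eps$. If either length of
$\tuple{x',r,y'}$ is at most $\xi(x,r,y)$, then $E'(x',r,y')\ge E(x,r,y)$,
because $\ee^{-\xi}\ge1-\xi$.

For $U\subseteq V'$, define $S(x,U)$ by recursion along $F$. Let
$\tuple{x,r_i,y_i}$, for $1\le i\le j$, be the edges of $F$ leaving $x$. A
vertex $x'\in U$ belongs to $S(x,U)$ if $L(x)\le L'(x')$ and there are pairwise
distinct $y'_i\in S(y_i,U)$ with $\xi'_1(x',r_i,y'_i)\le\xi(x,r_i,y_i)$.

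This set increases with $U$ and depends only on the labels and main lengths
inside $U$. Unfolding the definition shows that each $x'\in S(x,U)$ has a
\emph{certificate}: a set $Q\subseteq U$ with $x'\in S(x,Q)$ and
$|Q|\le t(F_x)\le c_0\ell$. Put
\[
q(x)=\bigl\lceil(1-\eps)^{-2}\nu/w(x)\bigr\rceil\ge\ell/\gamma,
\qquad \Lambda=\ell/\sqrt\gamma.
\]

\begin{lemma}\label{lem:robust}
Whp, $|S(x,V'\setminus R)|\ge q(x)$ for all $x\in V$ and all $R\subseteq V'$
with $|R|\le\Lambda$.
\end{lemma}

\begin{proof}
\emph{One vertex.}
Let $\tuple{x,r_i,y_i}$ be as above, with lengths $\xi_i$ and values $s_i$. Fix
sets $Y_i\subseteq V'$ of sizes $q(y_i)$ and a vertex $x'$ outside them. Let
$X$ count the tuples of distinct $y'_i\in Y_i$ with
$\xi'_1(x',r_i,y'_i)\le\xi_i$ for all~$i$.

Put $\rho_i=1-\ee^{-(1-\eps)\xi_i}$ and $\sigma_i=q(y_i)\rho_i$. As
$\xi_i\le KB/\nu\le\eps$, we have $\rho_i\ge(1-\eps)^2\xi_i$ and hence
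$\sigma_i\ge s_i$. Lemma~\ref{lem:tight} gives $j\le\ell$ and
$\sum_i1/q(y_i)\le k\gamma/\ell$. Therefore
\[
\EE X\ge\prod_i(q(y_i)-j)\rho_i\ge(1-k\gamma)\prod_i\sigma_i.
\]
The labeled edges shared by two tuples define a partial injection $\pi$. An
edge shared at positions $i$ and $\pi(i)$ contributes at most
$\min(\sigma_i,\sigma_{\pi(i)})$ to $\EE X^2$, in place of
$\sigma_i\sigma_{\pi(i)}$. Thus
$\EE X^2\le\omega(\sigma_1,\dots,\sigma_j)\prod_i\sigma_i^2$. By the inequality
$\PP(X>0)\ge(\EE X)^2/\EE X^2$ and the independence of the labels,
\begin{equation}\label{eq:one}
\PP\bigl(X>0\text{ and }L(x)\le L'(x')\bigr)
\ge\frac{(1-k\gamma)^2\prod_i\eta(x,i)}{\omega(s_1,\dots,s_j)}
\ge\frac{1-\eps}{w(x)}.
\end{equation}

\emph{A fixed set.}
List $D(x)$ as $z_1,\dots,z_h=x$ so that the edges of $F$ lead to earlier
vertices. Fix sets $U_0\subset\dots\subset U_h\subseteq V'$ with
\[
|U_0|=\lceil(1-2\eps)N\rceil,\qquad
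|U_i\setminus U_{i-1}|=m_i=\lceil\eps Nw(z_i)/(2B)\rceil.
\]
By assertion~2 of Lemma~\ref{lem:tight}, $|U_h|\le(1-\eps)N$. Put
$M_i=m_i/w(z_i)\ge\eps\ell/(2\gamma)$.

Expose the labels and main lengths inside $U_{i-1}$, and suppose that
$|S(z_{i'},U_{i'})|\ge q(z_{i'})$ for all $i'<i$. Apply~\eqref{eq:one} to
$z_i$, choosing the sets $Y$ inside the corresponding sets
$S(z_{i'},U_{i-1})$. The $m_i$ new vertices satisfy the event
in~\eqref{eq:one} independently. By~\eqref{eq:chernoff}, more than
$(1-2\eps)M_i$ of them lie in $S(z_i,U_i)$, except with probability
$\ee^{-\eps^2M_i/2}$.

On the other hand, given only its size, $S(z_i,U_i)$ is a uniformly random
subset of $U_i$, by symmetry. If its size is below $q(z_i)$, the number of its
elements outside $U_{i-1}$ is hypergeometric with mean at most
\[
\frac{M_i\,\nu}{(1-\eps)^2(1-2\eps)N}\le(1-3\eps)M_i.
\]
This number exceeds $(1-2\eps)M_i$ with probability at most
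$\ee^{-\eps^2M_i/2}$. Summing both exceptional probabilities over $i$, and
using symmetry and monotonicity, we obtain
\begin{equation}\label{eq:fixed}
\PP\bigl(|S(x,U)|<q(x)\bigr)\le2c_0\ell\,\ee^{-\eps^3\ell/(4\gamma)}
\end{equation}
for every fixed $U$ of size $\lfloor(1-\eps)N\rfloor$.

\emph{All small deletions.}
Choose such a set $U$ uniformly and independently of $G'$. If some $R$ violates
the lemma for $x$, then $U$ avoids this $R$ with probability at least
$(\eps/2)^\Lambda$, and in that case $|S(x,U)|<q(x)$. A violating $R$ therefore
exists with probability at most $(2/\eps)^{\ell/\sqrt\gamma}$ times the right
side of~\eqref{eq:fixed}. For small $\gamma$, this is at most $n^{-2}$. A union
bound over $x$ completes the proof.
\end{proof}

\subsection{Answering the Remaining Edges}

Fix labels and main lengths of $G'$ that satisfy Lemma~\ref{lem:robust}, and
put $\lambda=2c_0\sqrt\gamma$. For each $y\in V$, we choose a set
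$W(y)\subseteq S(y,V')$ of $q(y)$ vertices, together with their certificates,
so that no vertex lies in more than $\lambda q(y)$ of these certificates.

This can be done greedily. Let $R$ consist of the vertices that already lie in
at least $c_0\sqrt\gamma\,q(y)$ chosen certificates. Then $|R|\le\Lambda$, so
$S(y,V'\setminus R)$ contains a vertex not yet chosen. Take it, with a
certificate avoiding~$R$.

For $e=\tuple{x,r,y}\notin F$, the \emph{candidates for $e$ at $x'$} are the
vertices $y'\in W(y)$ with $\xi'_2(x',r,y')\le\xi(e)$. Call $\tuple{x,x'}$
\emph{bad} if some $e\notin F$ leaving $x$ has fewer than $\eps s(e)/4$
candidates at $x'$. Define
\begin{align*}
U(x)&=\{z'\in V'\mid\tuple{z,z'}\text{ is not bad for any }z\in D(x)\},\\
Z_0&=\{\tuple{x,x'}\mid x'\in S(x,U(x))\}.
\end{align*}

\begin{lemma}\label{lem:spare}
Each pair is bad with probability $o(1)$. Whp, $Z_0$ is a counting simulation
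and $|Z_0(y)|\ge q(y)/2$ for all $y\in V$.
\end{lemma}

\begin{proof}
The number of candidates for $e=\tuple{x,r,y}$ is binomial with mean
$q(y)(1-\ee^{-\eps\xi(e)})\ge\eps s(e)/2$. It is below $\eps s(e)/4$ with
probability at most $\ee^{-\eps s(e)/16}$. By Lemma~\ref{lem:tight}, the $i$-th
smallest value $s(e)$ among the edges outside $F$ leaving $x$ is at least
$\max(K,i)$. A pair is therefore bad with probability
$O(\ell\,n^{-\eps\delta/16})$. Hence $\PP(z'\notin U(y))\le n^{-\zeta}$, where
$\zeta=\eps\delta/20$. This event depends only on the spare lengths of the
edges leaving~$z'$.

Fix $y$ and $x'$. Call $y'\in W(y)$ \emph{lost} if its certificate is not
contained in $U(y)\setminus\{x'\}$. Every vertex of $W(y)$ that is not lost
belongs to $Z_0(y)$. Let $\lambda_{z'}\le\lambda$ be the fraction of the chosen
certificates for $y$ that contain $z'$. Then
$\sum_{z'}\lambda_{z'}\le c_0\ell$, and the lost fraction of $W(y)$ is at most
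$\lambda+\lambda X$, where
\[
X=\sum_{z'\ne x'}\frac{\lambda_{z'}}{\lambda}\,\mathbf 1[z'\notin U(y)].
\]
The terms of $X$ are independent and lie in $[0,1]$, and
$\EE X\le c_0\ell n^{-\zeta}/\lambda$. By~\eqref{eq:chernoff},
$\PP(X\ge\lambda^{-1/2})\le n^{-\zeta/(2\sqrt\lambda)}\le n^{-5}$ for small
$\gamma$. Outside this event, the lost fraction is at most
$2\sqrt\lambda\le1/2$.

For a label $r$, order $W(y)$ by increasing $\xi'_2(x',r,\cdot)$. This order is
uniformly random and independent of the lost set. When the lost fraction is at
most $2\sqrt\lambda$, at least half of the first $m$ vertices are lost with
probability at most $2^m(2\sqrt\lambda)^{m/2}$. The sum of these bounds over
$m\ge\eps K/4$ is at most $n^{-5}$ for small $\gamma$. Whp, none of these
exceptional events occurs for any $y$, $x'$ or $r$. We assume this from now on.
In particular, $|Z_0(y)|\ge q(y)/2$.

Let $\tuple{x,x'}\in Z_0$. Condition (S1) holds by definition. The edges
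$\tuple{x,r_i,y_i}\in F$ have distinct answers $y'_i\in S(y_i,U(x))$. These lie
in $Z_0(y_i)$, since $D(y_i)\subseteq D(x)$ implies $U(x)\subseteq U(y_i)$.

Process the other edges $e=\tuple{x,r,y}$ in increasing order of $s(e)$. As
$x'\in U(x)$, the pair $\tuple{x,x'}$ is not bad. The candidates for $e$ thus
form an initial segment, of length at least $\eps s(e)/4\ge\eps K/4$, of the
order above. More than $\eps s(e)/8$ of them are not lost, and each of those is
an answer to $e$. By assertion~4 of Lemma~\ref{lem:tight}, fewer than
$\eps s(e)/8$ answers have been used so far. We can therefore choose a new one.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $c>\beta_{k,p}$, and let $Z$ be the largest simulation or the largest
counting simulation between $G$ and $G'$. Whp:
\begin{enumerate}
\item every $Z(x)$ is nonempty, and $\sum_{x\in V}1/|Z(x)|\le2/\sqrt{\ln n}$;
\item $Z$ contains all but $o(nN)$ of the pairs $\tuple{x,x'}$ with
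$L(x)\le L'(x')$, and so $|Z|=(2^{-p}+o(1))\,nN$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:tight}--\ref{lem:spare}, with probability
$1-O(\delta)-o(1)$ we have $Z_0\subseteq Z$ and
\[
\sum_x\frac1{|Z(x)|}\le\frac2\nu\sum_xw(x)\le\frac2{\sqrt\ell}.
\]
The relation $Z$ does not depend on $\delta$, and $\delta$ can be arbitrarily
small. This proves the first assertion.

Suppose that $L(x)\le L'(x')$, that no edge of $F$ leaves $x$, and that
$\tuple{x,x'}$ is not bad. Then $D(x)=\{x\}$ and $\tuple{x,x'}\in Z_0$. By the
last sentence of Lemma~\ref{lem:tight} and the first sentence of
Lemma~\ref{lem:spare}, a given pair satisfies (S1) but lies outside $Z$ with
probability $O(\delta)+o(1)$. Since $\delta$ is arbitrary, this probability is
$o(1)$, and Markov's inequality applies. Finally, each pair satisfies (S1) with
probability $2^{-p}$, and these events are independent for disjoint pairs. The
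formula for $|Z|$ follows from Chebyshev's inequality.
\end{proof}

\section{Adapting to Fuzzy Automata}\label{sec:aut}

A finite fuzzy automaton over an alphabet of $k$ letters assigns a degree to
each transition, and an initial and a terminal degree to each state. Regard its
transitions as the edges of a fuzzy graph whose single vertex label is the
terminal degree.

A \emph{simulation} between two such automata is a simulation $Z$ between these
graphs with one more property: for each state $x$ of positive initial degree,
some $x'\in Z(x)$ has an initial degree at least that of $x$. The definition
in~\cite{Nguyen20} is written with strict inequalities. For the automata below,
the two versions agree almost surely.

\begin{theorem}
Let two fuzzy automata over a fixed alphabet of $k\ge1$ letters have $n$ and
$N\sim c\,n(\ln n)^2$ states. Let all their transition, initial and terminal
degrees be independent with a common continuous distribution. Whp, there is no
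simulation between them if $c<\alpha_{k,1}$, and there is one if
$c>\beta_{k,1}$.
\end{theorem}

\begin{proof}
The initial degrees are almost surely positive, so a simulation must be
nonempty. The first assertion follows from Theorem~\ref{thm:lower} with $p=1$.

For the second, let $Z$ be the largest simulation between the associated
graphs. It is independent of the initial degrees. Given $Z$, the additional
property fails at $x$ with probability $1/(|Z(x)|+1)$. By
Theorem~\ref{thm:upper}, the sum of these probabilities is whp $o(1)$.
\end{proof}

\section{Conclusions}\label{sec:conc}

For fixed label sets and independent degrees with a common continuous
distribution, simulating a fuzzy graph with $n$ vertices requires a random
fuzzy graph with order $n(\ln n)^{p+1}$ vertices, and this order suffices. With
counting successors, the density of the largest simulation jumps from $0$ to
$2^{-p}$ at the constant $\beta_{k,p}$.

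For ordinary simulations, we have placed the transition between
$\alpha_{k,p}$ and $\beta_{k,p}$. The gap arises because one edge of $G'$ may
answer several edges of $G$ with the same label. Our lower bound avoids this
possibility by using simple patterns, and our upper bound does not exploit it.
Whether ordinary simulations also have a sharp threshold, and at which
constant, remains open.

\end{document}
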